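# Unpredictable Limit Behavior of No-regret Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The average play of no-regret learners moves by ever smaller steps, and it is usually studied through the deterministic best-response dynamic. We show that its randomness need not average out. For every $\varepsilon\in(0,1/2)$ we construct an open set of six-player games with two actions per player, and an open set of initial states, in which unconditional regret matching with realized actions passes through infinitely many branching dates $\tau_k$, a bounded ratio apart. Shortly after $\tau_k$, a given player adopts one of her actions and keeps it until period $\tau_k/\varepsilon$. Conditional on the whole history up to $\tau_k$, the probability of either choice is asymptotically within $\varepsilon$ of $1/2$ on average. Thus, in these games, no tie-breaking rule makes the best-response dynamic an asymptotically correct forecast of play, and neither does any other method.

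*Keywords:* Regret matching, no-regret dynamic, best-response dynamic, stochastic approximation, predictability

*JEL classification numbers:* C73, D83

## 1 Introduction

Can an observer who knows a game, the players' learning rules and a very long history of play tell what the players will do next? Individual moves may be random. But each move shifts the empirical distribution by only $1/t$, so one expects the law of large numbers to leave a deterministic motion behind.

For no-regret learning the natural candidate for this motion is the best-response dynamic. Zapechelnyuk (2009) relates the limit behavior of potential-based no-regret strategies (Hart and Mas-Colell, 2001) to its invariant sets, with rest points and periodic orbits as the leading cases. Viossat and Zapechelnyuk (2013) prove that in two-player games the limit set of the marginals is internally chain transitive. They also explain why the argument does not extend directly to more players.

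The best-response dynamic may have several solutions from one state (Matsui, 1992). Accordingly, the approximation theory behind these results (Benaïm et al., 2005) says only that play stays close to *some* solution, chosen with hindsight. Zapechelnyuk (2009, Section 4) adopts a weak notion of invariance precisely to avoid specifying how ties are broken. One might hope to do better. Ties look exceptional, and the learning rule might break them in a predictable way, at least in generic games and late in the process.

We show that this improvement is impossible, already for the regret matching rule of Hart and Mas-Colell (2000). On an open set of six-player binary-action games, and from an open set of initial states, play keeps returning to a tie and resolves it by a nearly fair coin toss. Each toss determines almost all of the resulting empirical frequency of one player's actions.

The mechanism is as follows. Two players play Matching Pennies, which keeps both nearly indifferent for a long time. A third player then becomes indifferent as well, and her switch turns their interaction into a coordination problem. The convention they choose depends on the phase of their fast oscillation, and sampling noise has made this phase nearly uniform. Three further players form a clock that resets the experiment. Two features make the example robust: play maintains the first two ties by itself, and an asymmetry in payoffs has little effect on a uniform phase.

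Several kinds of complex learning behavior are known. Continuous fictitious play can be chaotic, with rapid oscillation around double ties (van Strien and Sparrow, 2011). The replicator dynamic can approximate very general flows (Andrade et al., 2021). Lin et al. (2026) encode an infinite sequence of choices in one initial regret of regret matching with expected payoffs. These processes are deterministic, so their exact state determines their future. Muthukumar et al. (2020) show that no-regret mixed strategies can fail to converge in $2\times2$ games, but there the empirical averages converge. To our knowledge, the persistent unpredictability of averages proved here is new for learning in games.

Outside game theory, the survival of vanishing noise at a point of non-uniqueness is called *spontaneous stochasticity* (Bafico and Baldi, 1982; Drivas et al., 2020). Random choice between potential wells, and random phases at singularities, appear in Brin and Freidlin (2000) and Simpson and Jeffrey (2016). We borrow this intuition, though none of their theorems. Our clock is a variant of Jordan's (1993) three-player game. The switch of a two-action regret matcher is a version of the simple harmonic urn of Crane et al. (2011), where the variance constant $2/3$ of Lemma 9 already appears.

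## 2 Preliminaries

A finite game with action profiles $A$ and payoffs $u^i$ is played repeatedly. Let $a(t)$ be the profile played in period $t$, and let $\mathcal F_t$ be the history up to $t$. The empirical joint distribution evolves by
$$z(t)=z(t-1)+\tfrac1t\big(\mathbf 1_{a(t)}-z(t-1)\big).$$
Player $i$'s cumulative regret for action $k$ is
$$r_i^k(t)=t\,\big[u^i(k,z^{-i}(t))-u^i(z(t))\big].$$

Under *regret matching*, each player independently chooses her next action with probabilities proportional to $[r_i^k(t)]_+$. As in Zapechelnyuk (2009), the process starts in a period $t_0$ at a state $z_0$ in the set $Z$ where every player has some positive regret. Playing an action leaves the regret for that action unchanged, so the process stays in $Z$.

The *best-response dynamic* is $\dot z\in\beta(z)-z$, where $\beta(z)$ consists of the products of mixed best replies to the distributions $z^{-i}$. Its time variable corresponds to $\log t$.

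We write $\Delta$ before a variable for its one-period increment, and we ignore the rounding of dates to integers. We often use Lévy's zero-one law, which states that $\mathbb P(B\mid\mathcal F_t)\to\mathbf 1_B$ almost surely. In particular, a property that almost surely holds at all late dates may be assumed in conditional probability estimates, at a cost that almost surely tends to zero.

## 3 Regret Matching with Two Actions

Let a player's actions be $\pm1$, and drop her index. Let $g$ be half the payoff advantage of $+1$ over $-1$ in the current period, and put $d=2|g|$. Define
$$s=\frac{r^+-r^-}{2},\qquad w=-\frac{r^++r^-}{2},\qquad c=\sqrt{[r^+]_+^2+[r^-]_+^2},\qquad e=w+\frac{c}{\sqrt2}.$$
We call $s$ her *score*. If she plays $a$, then
$$\Delta s=g,\qquad \Delta w=ag. \tag{1}$$

She *mixes* if both regrets are positive, which is equivalent to $|s|<c/2$. In that case $w=-\sqrt{c^2/2-s^2}$ and her mean action is $s/|w|$. Otherwise she is *pure*: $w=|s|-c$ and she plays $\operatorname{sign}s$. Consequently
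$$0<|s|-w\le c,\qquad 0\le e\le|s|,\qquad e<0.208\,c\ \text{ if she mixes}. \tag{2}$$
Moreover, $e$ is a Lipschitz function of $(|s|,c)$ that increases in $|s|$. A player with $w>0$ is pure, and a player can change her action only when she mixes.

Put $\xi=([r^+]_+\Delta r^++[r^-]_+\Delta r^-)/c$. Convexity of $c$ and the inequality $\Delta(c^2)\le2c\xi+d^2$ give
$$0\le\Delta c-\xi\le d^2/(2c). \tag{3}$$
If she is pure, then $\xi=0$. If she mixes then, given the past and the others' current actions, $\xi$ has mean zero and variance $d^2r^+r^-/c^2$. Thus $c$ is a submartingale, and $c^2$ has drift at most $\max d^2$. Also, $c$ changes only if she mixes in the current or the next period.

**Lemma 1.** *From any state at a large date $T$, with probability at least $1-1/T$, the following hold for all $T\le t<t'\le t^2$.*

(a) *$|c(t')-c(t)|\le\sqrt{n+1}\,\log t$, where $n$ is the number of periods in $(t,t']$ in which the player mixes.*

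(b) *The sum over $(t,t']$ of her actions minus their conditional means is at most $\sqrt{t'-t}\,\log t$ in absolute value.*

*In particular, almost surely $c(t)\le\sqrt t\log t$ for all large $t$.*

**Proof.** Azuma's inequality and a union bound give (b). They also bound all partial sums of $\xi$ over the first $n\le t^2$ mixing periods after $t$ by $\frac14\sqrt n\log t$. By (3), this proves the lower bound in (a).

For the upper bound, start from the last date in $[t,t']$ at which $c\le c(t)+\sqrt{n+1}$. Afterwards at most $2n+1$ remainders in (3) are nonzero, and they add up to $O(\sqrt{n+1})$. The last claim follows from (a), applied from date $\sqrt t$. □

Below, $C$ and $\kappa$ are positive absolute constants that may change from line to line, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$.

**Lemma 2.** *Suppose that always $1\le d\le3$. Let $\tilde x$ be twice the player's mean action, truncated to $[-1,1]$, and let $f(c)=c+\frac1{24}\log\min(c,1)$. Then*
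$$\mathbb E_t\Delta f\ge\kappa\,\mathbb E_t|\Delta\tilde x|+\kappa\,\frac{\mathbf 1\{|\tilde x|<1\}}{1+c},\qquad \mathbb E_t\Delta(1/c)\le1.$$
*In particular, almost surely $c(t)\ge t^{-3}$ for all large $t$.*

**Proof.** Condition on the others' actions, assume by symmetry that $g>0$, and write $(a,b)=(r^+,r^-)$. If $b\le0$, neither $c$ nor $\tilde x$ changes. If $a\le0$, then $c$ does not fall, and $\tilde x$ changes only if the new $a$ exceeds $b/3$. In that case $c$ grows by at least five percent, so $f$ grows by at least $\kappa$.

Now let $a,b>0$ and $\mu=\min(b,1)/(a+b)$. The drift of $c$ is $(bB_1+aB_2)/(a+b)$, where
$$B_1=\|(a+d,b)\|-c-\frac{da}{c},\qquad B_2=\|(a,[b-d]_+)\|-c+\frac{db}{c}.$$
By convexity both are nonnegative and increase in $d$, so take $d=1$.

- If $b\ge a$, then $B_1\ge1/(4c+4)$.
- If $a>b\ge1$, then $B_2\ge1/(4c)$.
- If $a>b$ and $b<1$, then $B_2=b/c-b^2/(a+c)\ge b/(3c)$.

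In each case the drift is at least $\mu/12$.

The function $\log\min(c,1)$ can fall only if $+1$ is played and $a<1$, and then by at most $\min(b/a,\log(1/a))$. Its expected fall is therefore at most $\mu$, so $\mathbb E_t\Delta f\ge\mu/24$. The mean action changes by at most $6\mu$, and $\mu\ge1/(4+4c)$ when $|\tilde x|<1$. This proves the first inequality.

Finally, the new $c$ is at least $a$ after $+1$ and at least $1$ after $-1$. Its expected reciprocal is thus at most $1/(a+b)+1\le1/c+1$. Markov's inequality and the Borel–Cantelli lemma give the last claim. □

We call a process *frozen* if two players $i,j$ follow regret matching while all other actions are held fixed. We couple it with the actual process by using the same random draws. Whenever it is used below, we can write $g_i=\alpha_i(a_j-m_j)$ and $g_j=\alpha_j(a_i-m_i)$ with $|m_i|,|m_j|<1$. The next lemma is the familiar conservation law of Matching Pennies.

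**Lemma 3.** *If $\alpha_i\alpha_j<0$, then $K=\sum_{l=i,j}(w_l-m_ls_l)/|\alpha_l|$ is constant in the frozen process. The amplitude $\sum_{l=i,j}(|s_l|-m_ls_l)/|\alpha_l|$ lies between $K$ and $K+\sum_{l=i,j} c_l/|\alpha_l|$. It equals the upper bound when both players are pure.*

**Proof.** By (1), the two terms of $K$ have increments $\pm(a_i-m_i)(a_j-m_j)$ with opposite signs. The rest follows from (2). □

## 4 Unpredictability of No-regret Dynamics

The players are $X,Y,V$, with actions $x,y,v\in\{\pm1\}$, and the *clock players* $1,2,3$, with actions $a_1,a_2,a_3\in\{\pm1\}$. Put $a_4=-a_1$ and $a_5=-a_2$. The *base game* has payoffs
$$u^X=xy,\qquad u^Y=xyv,\qquad u^V=v\,(h-xy),$$
$$u^i=\tfrac12a_i\big[(N-1)a_{i+1}-(N+1)a_{i+2}\big],\qquad i=1,2,3.$$
The number $h$ depends on the clock players' profile. Let
$$\omega_0=(+,+,+),\quad\omega_1=(-,+,+),\quad\omega_2=(-,-,+),\quad\omega_{j+3}=-\omega_j.$$
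Then $h=1-\rho$ at $\omega_1$, $h=-1/2$ at $\omega_2$, and $h=-M$ elsewhere. Here $\rho$ is small, and $M$ and $N$ are large.

Players $X$ and $Y$ play Matching Pennies when $v=-1$, and a coordination game when $v=+1$. At $\omega_1$, player $V$ prefers $+1$ unless they almost always match.

**Theorem 1.** *Let $0<\varepsilon<1/2$. For suitable $\rho,M,N$, there are an open neighborhood $\mathcal G$ of the base game, a nonempty open set $Z_0$ of initial states, and a constant $L$ with the following property. For every game in $\mathcal G$, every $z_0\in Z_0$ and every $t_0\ge3$, we have $z_0\in Z$, and the regret matching process admits stopping times $\tau_k\to\infty$ and random signs $\sigma_k$ such that:*

(i) *Almost surely, for all large $k$, we have $\tau_k/\varepsilon<\tau_{k+1}\le L\tau_k$, and player $X$ plays $\sigma_k$ in every period from $\tau_k+2\tau_k^{3/4}$ to $\tau_k/\varepsilon$.*

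(ii) *The probabilities $\pi_k=\mathbb P(\sigma_k=+1\mid\mathcal F_{\tau_k})$ satisfy*
$$\limsup_{k\to\infty}\ \mathbb E\,|\pi_k-\tfrac12|\le\varepsilon .$$
*Moreover, almost surely $|\pi_k-\frac12|\le\varepsilon$ for infinitely many $k$.*

(iii) *Almost surely, every finite string of signs occurs infinitely often in $(\sigma_k)$. In particular, this sequence is not eventually periodic.*

The proof is in Section 5. The theorem yields a lower bound on the error of every forecast.

**Corollary 1.** *In the setting of Theorem 1, let $1<\lambda\le1/\varepsilon$. Let $\hat z_k$ be any $\mathcal F_{\tau_k}$-measurable forecast of $z(\lambda\tau_k)$, and let $d_k$ be its error in total variation. Then*
$$\liminf_k\mathbb E\,d_k\ge\Big(1-\frac1\lambda\Big)\Big(\frac12-\varepsilon\Big),\qquad \limsup_kd_k\ge\frac12\Big(1-\frac1\lambda\Big)\ \text{ almost surely}.$$

**Proof.** By (i), the frequency of $x=+1$ at date $\lambda\tau_k$ equals an $\mathcal F_{\tau_k}$-measurable term plus $(1-1/\lambda)\mathbf 1\{\sigma_k=+1\}+o(1)$. So the errors of a forecast under the two outcomes add up to at least $1-1/\lambda-o(1)$. The first claim follows from the first part of (ii). The second follows from the second part and Lévy's law. □

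For the frequency of a single action, the constant cannot be improved beyond $\varepsilon$. In any game, guessing that the action will be used in half of the coming periods gives an error of at most $\frac12(1-1/\lambda)$.

Corollary 1 applies in particular to any measurable rule that selects one best-response trajectory from each state. Almost surely, the trajectory selected at $z(t)$ fails infinitely often to track the process, even over an arbitrarily short fixed interval of logarithmic time.

## 5 Proof of the Main Result

The proof has six steps. Step 1 analyzes the clock. Steps 2 and 3 show that in every cycle $X$ and $Y$ adopt a convention and then return to a small oscillation. Step 4 shows that this oscillation is noisy enough, and Step 5 that its phase becomes nearly uniform. Step 6 shows that the phase determines the convention.

We choose $\eta,\rho,1/M,1/N,\delta$ in this order, each sufficiently small given $\varepsilon$ and the preceding ones. All payoffs are within $\delta$ of the base game. Constants implicit in $O(\cdot)$ are absolute, and subscripts show any other dependence.

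Rescaling a player's payoffs does not affect her play. At the cost of multiplying $\delta$ by a constant, we may therefore assume that when $v=-1$ and the clock plays $\omega_1$,
$$g_X=y-m_Y,\qquad g_Y=-(x-m_X),\qquad m_X,m_Y=O(\delta). \tag{4}$$
A period is *matched* if $x=y$, and *mismatched* otherwise.

### Step 1. The clock

At each $\omega_j$, the values $a_ig_i$ of the clock players are $-1$, $N$ and $1$, up to $\delta$. Call these players the first, second and third player of $\omega_j$. The first player's switch leads to $\omega_{j+1}$. There the second becomes first, the third becomes second, and the first becomes third.

Say that the clock is *set to $\omega_j$* at date $t$ if:

- each clock player has a regret in $(0,3t]$ for her action in $\omega_j$, and a nonpositive regret for her other action;
- the first player's regret for her other action is at most $-t$.

Give $\omega_1,\dots,\omega_5$ weights proportional to $2N,\dots,(2N)^5$, give $\omega_0$ the same weight as $\omega_5$, and let $(x,y,v)=(+,-,+)$. Direct substitution shows that this state is in $Z$ and has the clock set to $\omega_0$, with all inequalities strict. Let $Z_0$ be a small neighborhood of it.

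Put $T_0=t_0$. Let $T_{j+1}$ be the first date after $T_j$ at which the first player of $\omega_j$ has a nonpositive regret for her old action. The interval $(T_j,T_{j+1}]$ is *epoch $j$*.

**Lemma 4.** *Almost surely, the clock is set to $\omega_j$ at $T_j$ for every $j$. For all large $j$, we have $N-1\le T_{j+1}/T_j\le N+1$, and the clock plays $\omega_j$ throughout epoch $j$ except in its last $O(\sqrt{T_{j+1}}\log T_{j+1})$ periods.*

**Proof.** Suppose that the clock is set at $T_j$. While only $\omega_j$ and $\omega_{j+1}$ are played, no regret of a clock player rises by more than $3$ per period. So the first player cannot deviate for $T_j/3$ periods. She plays her new action at most $2T_j$ times in the epoch, since each such play lowers her old regret by almost $2$.

The third player's regret for her other action falls at both profiles. The second player's falls at $\omega_j$. After $n\ge T_j/3$ plays of $\omega_j$ it is at most $-(2N-1)n+6T_j\le-10n$, while the date is at most $10n$. Hence only the first player deviates, and the clock is set at $T_{j+1}$.

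The first player's score moves monotonically at a rate close to $1$. By Lemma 1 the epoch is therefore finite, and her mixing lasts no longer than stated.

Let $L_j=T_{j+1}-T_j\ge T_j/3$. Following one player's score between two of her switches gives
$$L_{j+2}=L_j+NL_{j+1}+O(\delta)(L_j+L_{j+1}+L_{j+2})+o(L_{j+2}).$$
So $L_{j+2}/L_{j+1}$ is eventually at least $N-\frac12$, and then also at most $N+\frac12$. The bounds on $T_{j+1}/T_j$ follow. □

*Cycle $k$* consists of epochs $6k+1,\dots,6k+6$. Within it, write
$$T=T_{6k+1},\qquad T'=T_{6k+2},\qquad T^+=T_{6k+7},\qquad R=\sqrt T\log^2T.$$
Let $\sigma_k$ be the action of $X$ in period $T'$. Statements below are almost sure and concern large $k$. Then all $c_i$ stay below $R$ during the cycle, and each switch of the clock lasts less than $R$ periods.

Put $H=s_V+w_X$. By (1), whatever $X,Y,V$ do,
$$\Delta H=h+O(\delta). \tag{5}$$
Thus $|H(T)+MT|\le T$. In the first epoch of the cycle, $H$ rises at a rate close to $1$. In the second it falls at a rate close to $1/2$, and $H\le-2R$ on $[4T',T^+]$. Since $s_V\le H+R$, player $V$ plays $-1$ whenever $H\le-2R$.

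### Step 2. Leaving the mixed equilibrium

**Lemma 5.** *Consider a frozen process of $X$ and $Y$ with $v=+1$, and let $R$ be large. From any state, the expected time until $\max(|s_X|,|s_Y|)>10R$ or $\max(c_X,c_Y)>R$ is at most $CR\log R$.*

**Proof.** Rescale payoffs so that $g_X=y-m_Y$ and $g_Y=x-m_X$, where $m_X,m_Y=O(\delta)$ now refer to this game. Let
$$Q=s_X+m_Xw_X,\qquad P=s_Y+m_Yw_Y,\qquad G=\frac{Q^2}{c_X+|Q|}+\frac{P^2}{c_Y+|P|}.$$
The mean action $\bar x$ satisfies $\bar x-m_X=Q/|w_X|$ when $X$ mixes. In all cases, $\bar x-m_X$ is $Q/(c_X+|Q|)$ times a factor in $[\kappa,C]$. The same holds for $Y$. Also,
$$\Delta Q=(1+m_Xx)(y-m_Y),\qquad\Delta P=(1+m_Yy)(x-m_X).$$
Hence $\Delta Q\Delta P=xy+O(\delta)$, and $F=QP-w_X$ satisfies $\Delta F=P\Delta Q+Q\Delta P+O(\delta)$. Before the exit time $\nu$,
$$\mathbb E_t\Delta F\ge\kappa G-C\delta,\quad(\Delta F)^2\le CRG+1,\quad|F|\le CR(1+G),\quad|\Delta F|\le CR.$$

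Let $\Psi(F)=\operatorname{arsinh}(F/(BR))$, with $B$ a large absolute constant. We have $|\Psi''|\le\Psi'/(BR)$ and $\kappa/(R(1+G))\le\Psi'\le1/R$. Taylor's formula gives
$$R\,\mathbb E_t\Delta\Psi\ge\kappa\min(G,1)-C\delta-1/R. \tag{6}$$

We next show that $\min(G,1)$ is bounded below on average. Divide time into consecutive windows, and let $c_*=\min(c_X,c_Y)$ at the start of a window.

If $c_*$ is below a large absolute constant, give the window length $2$. Since $|\Delta Q|,|\Delta P|\ge1/2$, we have $G\ge\kappa$ at one of its two dates.

Otherwise give it length $c_*/10$, so that $c_X$ and $c_Y$ change by a factor of at most $2$. Put $U=(Q/\sqrt{c_X},P/\sqrt{c_Y})$, with the denominators fixed at the start of the window. Then $|\mathbb E_t\Delta U|\le C|U|/c_*$ and $\kappa/c_*\le|\Delta U|^2\le C/c_*$. Therefore
$$\mathbb E_t\Delta|U|^2\ge\frac{\kappa-C|U|^2}{c_*},\qquad\mathbb E_t\Delta|U|^4\le\frac{C(1+|U|^4)}{c_*}.$$
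In the second half of the window it follows that $\mathbb E|U|^2\ge\kappa(1+|U_0|^2)$ and $\mathbb E|U|^4\le C(1+|U_0|^2)^2$, where $U_0$ is the initial value. By the Paley–Zygmund inequality, $|U|^2\ge\kappa$, and hence $G\ge\kappa$, with probability at least $\kappa$.

Windows that start before $\nu$ have length at most $R$. Thus, for every $n$,
$$\mathbb E\sum_{t<\nu\wedge n}\min(G,1)\ge\kappa\,\mathbb E(\nu\wedge n)-R.$$
Sum (6), use $|\Psi|\le C\log R$, and let $n\to\infty$. □

### Step 3. Adopting a convention and returning

**Lemma 6.** *There is an absolute constant $\Lambda$ with the following property. Let $T\le t_1\le4MT$ and $T^{0.4}\le\ell\le T$. Suppose that the scores and the numbers $c_i$ of $X,Y,V$ are at most $3\ell$ in absolute value at $t_1$. Suppose also that at most $30\ell$ of the next $\Lambda\ell$ periods are mismatched.*

*Then $X$ plays the single action $\sigma=\operatorname{sign}s_X(t_1+\Lambda\ell)$ from $t_1+\Lambda\ell$ to $T'$, and $|s_Y|+|s_V|\le C_\rho(\ell+R)$ at $T'$.*

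**Proof.** We may assume $(\rho+\delta)\Lambda\le1$, since $\rho$ and $\delta$ are small. Constants $C$ in this proof do not depend on $\Lambda$. Put $t_2=t_1+\Lambda\ell$.

A matched period raises $w_X$ by almost $1$ and changes $s_V$ by at most $1/\Lambda$. Hence $w_X(t_2)\ge(\Lambda-C)\ell$ and $|s_V(t_2)|\le C\ell$. For large $\Lambda$, player $X$ plays $\sigma$ in the last $31\ell$ periods before $t_2$. One of them is matched, so $\sigma s_Y(t_2)\ge-C\ell$. Also $|s_Y(t_2)|\le2\Lambda\ell$.

While $x=\sigma$ and the clock plays $\omega_1$, Lemma 3 applies to $Y$ and $V$, with $m_Y=\sigma(1-\rho)+O(\delta)$ and $m_V=O(\delta)$. The bounds just obtained show that their amplitude at $t_2$ is at most $C\ell$. By Lemmas 1 and 3, as long as this regime lasts,
$$|s_V(t)|\le C\ell+C\sqrt{t-t_1}\,\log T\le C\ell+(t-t_2)/4.$$
Meanwhile (5) gives $H(t)\ge(\Lambda-C)\ell+(t-t_2)/2$. If $\Lambda$ is large, $w_X=H-s_V$ therefore stays positive, and $X$ keeps playing $\sigma$.

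The amplitude stays below $C(\ell+R)$, which bounds both scores by $C_\rho(\ell+R)$. The last $R$ periods of the epoch affect neither conclusion. □

**Proposition 1.** *For all large $k$, we have $|s_X(T)|+|s_Y(T)|\le T^{0.51}$. If $t_1$ is the first date after $T$ with $H\ge-2R$, then $X$ plays $\sigma_k$ from $t_1+T^{0.52}$ to $T'$.*

**Proof.** Put $\ell=\ell_k=|s_X(T)|+|s_Y(T)|+T^{0.505}$. By Lemma 3, while $V$ plays $-1$, one epoch can at most double $|s_X|+|s_Y|$ and add $CR$ to it. Apply this from date $4T'$ of the preceding cycle, when the sum is at most $C$ times the date. As $N$ is large, we get $\ell\le T$.

At $t_1$ we then have $|s_X|+|s_Y|\le2\ell$ and $|s_V|\le3\ell$. We count the mismatches in $I=(t_1,t_1+\Lambda\ell]$.

Each mismatch raises $s_V$ by at least $1$, while all matches together lower it by at most $\ell$. So after the first $5\ell$ mismatches, $V$ plays $+1$ for the rest of $I$.

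Call the scores of $X$ and $Y$ *opposed* if they have opposite signs and both exceed $R$ in absolute value. If they are opposed after the first $5\ell$ mismatches, the smaller is at most $10\ell$ in absolute value. Otherwise the preceding $6\ell$ periods would all be mismatches in $I$. With $v=+1$, opposed scores both move toward zero, so they cease to be opposed within $20\ell$ periods.

By Lemma 5 and Markov's inequality, within another $T^{0.505}$ periods some score exceeds $10R$ in absolute value, except with probability at most $T^{-0.004}$. These probabilities are summable over cycles. When this first happens, the scores are not opposed: either no time has passed, or the large score has just grown in absolute value.

Say that $s_X>10R$ and $s_Y\ge-R$. Within $3R$ periods both players are pure with action $+1$, and they remain so in $I$. Altogether $I$ contains at most $30\ell$ mismatches, so Lemma 6 applies.

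In the second epoch, Lemma 3 again bounds $|s_Y|+|s_V|$ by $C_\rho\ell$ while $X$ plays $\sigma_k$. So $w_X>0$ until $H$ has fallen to $C_\rho\ell$. At that date $|s_X|\le w_X+R\le C_\rho\ell$. After $C_\rho\ell$ further periods $H\le-2R$, and $V$ plays $-1$ until $T^+$. Consequently
$$\ell_{k+1}\le C_\rho\,\ell_k+(T^+)^{0.505}.$$
Since $T^+\ge N^6T/2$ and $N$ is large, $\ell_k/T^{0.505}$ is bounded. Both claims follow. □

We can now define the branching dates. In the frozen game (4), the functions $1,\Delta s_X,\Delta s_Y,\Delta w_X$ of $(x,y)$ are within $O(\delta)$ of the basis $1,y,-x,xy$. Expand $\Delta H$ in them and sum from date $T$. This gives
$$H(t)=\theta\,(t-T^*)+O(\delta)\big(|s_X|+|s_Y|+|w_X|\big), \tag{7}$$
where $\theta=1-\rho+O(\delta)$ is a constant and $T^*$ is $\mathcal F_T$-measurable. Define
$$\tau_k=\max\{T,\ T^*-T^{3/4}\}.$$
For large $k$ we have $|T^*-t_1|\le T^{0.52}$ and $MT/3\le\tau_k\le3MT$. Lemma 4 and Proposition 1 now give part (i) of the theorem, with $L=18N^6$.

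### Step 4. The size of the oscillation

In Steps 4 and 5 we study the frozen game (4). Put $S=c_X+c_Y$ and $E=K+S$, with $K$ as in Lemma 3. Note that $K\ge-S$. Let $\psi(n)$ be the positive root of $\psi(\psi+|K|)=n$.

**Lemma 7.** *There is $\kappa_\eta>0$ such that the following holds for all large $n$. From any state with $|K|\le n^{0.52}$ and $c_X\ge n^{-4}$, after $n$ periods $S\ge\kappa_\eta\psi(n)$ with probability at least $1-\eta$.*

**Proof.** In (a)–(c) we assume only that $|K|\le n^{0.6}$ and $c_X\ge n^{-7}$ initially.

(a) *Reaching a level.* Let $p=\kappa\psi(n)$, and let $\nu$ be the first date with $S\ge p$. Before $\nu$, Lemma 3 gives $|s_Y|\le2(|K|+p)$. Let $\tilde x$ be as in Lemma 2, for player $X$. Since $x-m_X=-\Delta s_Y$, summation by parts yields
$$\sum_{t<\nu}\tilde x(t)\,\big(x(t+1)-m_X\big)\le C(|K|+p)\Big(1+\sum_{t<\nu}|\Delta\tilde x|\Big).$$
A term on the left has conditional mean at least $1/4$ if $|\tilde x|=1$, and at least $-1$ otherwise. Truncate $\nu$, take expectations and use Lemma 2. We obtain
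$$\mathbb E\nu\le C(|K|+p)(p+\log n)\le Cp(|K|+p).$$
If the constant in $p$ is small, then $\nu\le n$ with probability at least $1/2$.

(b) *Staying high.* We claim that if initially $S\ge q\ge\psi(n)$, then for each $j\le n$,
$$\mathbb P\big(S(j)<q/2\big)\le C\psi(n)/q. \tag{8}$$
Since $S$ is a submartingale with steps at most $6$, the expectation of $[q-S(j)]_+^2$ is at most $C$ times the expected number of periods with $S\le q+6$ and $\Delta S\ne0$. In such a period one of the two scores is at most $2q$ in absolute value. It suffices to bound the number of such periods by
$$Cq\Big(1+\frac n{|K|+q}\Big)\le Cq\,\psi(n).$$

This is trivial if $|K|\le100q$. Otherwise, in any such period $K>100q$, and the other score is at least $K/2$ in absolute value. Its owner stays pure for the next $K/10$ periods, during which the small score moves monotonically. So at most $10q$ of those periods count. This proves (8).

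(c) *A constant probability.* Take $q=C\psi(n)$ large enough that the bound in (8) is at most $1/2$. After $\nu$, stop $S$ when it leaves $[p/2,q]$, or at date $n$. By optional stopping, with probability at least $p/(2q+12)$ it does not leave at the bottom. Together with (a) and (b), this gives an absolute $\kappa_0>0$ such that
$$\mathbb P\big(S(n)\ge\kappa_0\psi(n)\big)\ge\kappa_0.$$

(d) *Repetition.* Fix a small $\lambda>0$, and put $n_j=\lambda^jn$. Apply (c) successively on the intervals $[n-n_j,n-n_{j+1}]$ for $j<j_0$. The required bounds on $c_X$ hold with probability $1-o(1)$ by Lemma 2. With $j_0$ large, some attempt ends with $S\ge\kappa_0\psi(n_j/2)$, except with probability at most $\eta/2$.

For $0<b\le1$ we have $b\,\psi(n)\le\psi(bn)\le\sqrt b\,\psi(n)$. By (8), after the first success $S(n)$ is at least half of that level, except with probability $C\sqrt\lambda/\kappa_0$. This is below $\eta/2$ for small $\lambda$. □

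Call cycle $k$ *good* if $c_X^2+c_Y^2+c_V^2\le T/\eta^2$ at date $T$. Call it *ready* if, at date $\tau_k$,
$$T^{0.48}\le S\le(1+\rho)E,\qquad E\le T^{0.52},\qquad c_V\le\rho E. \tag{9}$$

**Lemma 8.** *Given $\mathcal F_T$, a good cycle is ready with probability at least $1-\eta-o(1)$.*

**Proof.** For large $k$, the actual and frozen processes agree up to $\tau_k$, and $c_V$ does not change. Proposition 1 gives $|K|\le2T^{0.51}$, and Lemma 2 gives $c_X(T)\ge T^{-3}$. Apply Lemma 7 with $n=\tau_k-T\ge MT/4$. Its conclusion implies
$$S\ge T^{0.48},\qquad S+|K|\ge\kappa_\eta\sqrt{MT}/2.$$
In a good cycle, $-K$ and $c_V$ are at most $2\sqrt T/\eta$. For large $M$, both are therefore at most $\rho E$. The bound $E\le T^{0.52}$ follows from $S\le2R$. □

### Step 5. The phase

Condition on a ready state at $\tau_k$, and run the frozen process for $2T^{3/4}$ periods. Unless a date is shown, $E$ and $S$ now denote their values at $\tau_k$. By Lemma 1, we may assume that $c_X$ and $c_Y$ vary by at most $T^{0.38}$. Then
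$$e_X+e_Y=E-(1-1/\sqrt2)S+O(\delta E)+o(E)\ge0.7E, \tag{10}$$
whereas by (2) a player who mixes has $e<0.21E$. Put $J=e_X-e_Y$. It follows that $J\le-0.28E$ when $X$ mixes, and $J\ge0.28E$ when $Y$ mixes.

Thus the two players never mix together. While one is pure, the other's score moves at a constant rate. Play therefore rotates through the pure stretches
$$(x,y)=(-,+),\ (+,+),\ (+,-),\ (-,-),$$
separated by intervals in which $X$ and $Y$ alternately mix.

In a pure stretch $\Delta J=2xy+O(\delta)$, so $J$ crosses zero once. Call the crossing date a *marker*. Let $\varphi_n$ be the successive markers in the stretches $(-,+)$, and let $\varphi_n'$ be the marker in the following stretch $(+,-)$.

At a marker $t$ with profile $(x,y)$, Lemma 3 and $J=O(1)$ give
$$(1-m_Xx)|s_X|+(1-m_Yy)|s_Y|=E(t),\qquad|s_X|-|s_Y|=(1-1/\sqrt2)(c_X-c_Y)+O(1).$$
These equations determine both scores up to $O(1)$. Between consecutive markers, one score crosses zero at constant speed. Hence a marker contributes $E(t)/[(1-m_Xx)(1-m_Yy)]$ to the total length of the two adjacent legs. Summing over the four profiles and using Lemma 1, we get
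$$\varphi_{n+1}-\varphi_n=\gamma E(\varphi_n)+O(\sqrt E\log T),\qquad\gamma=\frac4{(1-m_X^2)(1-m_Y^2)}. \tag{11}$$

The same equations show that $\varphi_n'-\varphi_n=2E+O(\delta E)+o(E)$. They also show that at all markers $w_X=w^\circ+O(\delta E)+o(E)$, where $w^\circ=O(E)$ is known at $\tau_k$. Put $t^\circ=T^*+w^\circ/\theta$. By (7),
$$s_V(t)=\theta(t-t^\circ)+O(E), \tag{12}$$
and at markers the error in (12) is only $O(\delta E)+o(E)$.

Let $\mathcal E_+$ be the event that $\varphi_n+\eta E\le t^\circ\le\varphi_n'-\eta E$ for some $n$. Let $\mathcal E_-$ be the event that $\varphi_n'+\eta E\le t^\circ\le\varphi_{n+1}-\eta E$ for some $n$.

**Lemma 9.** *Uniformly over ready states, each of $\mathcal E_+$ and $\mathcal E_-$ has probability at least $\frac12-C\eta-o(1)$.*

**Proof.** Fix a large $B$, depending on $\eta$, and put $n_0=(BE)^{2/3}S^{-1/3}$. By (9), $T^{0.15}\le n_0\le T^{0.19}$ and $n_0E=o(T^{3/4})$. Number the markers so that $\varphi_0$ is the first of its type after $t^\circ-\gamma n_0E$. Condition on $\mathcal F_{\varphi_0}$, and let
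$$n=\lfloor(t^\circ-\varphi_0)/(\gamma E(\varphi_0))\rfloor\sim n_0.$$
Since $n\sqrt E\log T=o(E)$, summing (11) gives
$$\varphi_n=\varphi_0+\gamma nE(\varphi_0)+\gamma D+o(E),\qquad D=\sum_{j<n}\big(S(\varphi_j)-S(\varphi_0)\big). \tag{13}$$
We show that $D/E$ is asymptotically normal with mean zero and variance $8B^2/9$.

A player with $c(\tau_k)<T^{0.45}$ mixes in $O(T^{0.45})$ periods per rotation. By Lemma 1, her $c$ changes by $o(\sqrt{nS})$ over $n$ rotations. She contributes $o(n^{3/2}\sqrt S)=o(E)$ to $D$, and her $c$ is $o(S)$.

For a player with $c(\tau_k)\ge T^{0.45}$, use (3). The remainders add up to $O(1)$ per rotation, so they contribute $O(n^2)=o(E)$ to $D$. During one mixing interval, $u=r^+-r^-$ runs across $(-c,c)$ in equal steps $d$, and $2r^+r^-=c^2-u^2$. The conditional variances of $\xi$ therefore add up to
$$\frac{1+o(1)}{d}\int_{-c}^{c}\frac{d^2(c^2-u^2)}{2c^2}\,\mathrm du=(1+o(1))\,\frac23\,dc.$$
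By (4), the two values of $d$ in a rotation add up to $4$. The players never mix together, so their combined variance per rotation is $(1+o(1))\,8S/3$.

Up to $o(E)$, then, $D$ is a martingale in which the terms $\xi$ of rotation $j$ have weight $n-1-j$. Its increments are $O(n)=o(E)$. Its conditional variances add up, in probability, to
$$(1+o(1))\,\frac{8S}{3}\cdot\frac{n^3}{3}=(1+o(1))\,\frac89B^2E^2.$$
A martingale with uniformly vanishing increments, whose total conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Corollary 3.1). This proves the claim along any sequence of ready states, and hence uniformly.

By (13), $(t^\circ-\varphi_n)/(\gamma E)$ is a bounded known term minus $D/E$, up to $o(1)$. In particular it is tight. By (11), the markers $\varphi_j$ near $t^\circ$ are $(1+o(1))\gamma E$ apart. So the relative position of $t^\circ$ in its rotation is asymptotically a normal variable of variance $8B^2/9$, taken modulo $1$.

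For large $B$, this variable has density at least $1-\eta$ everywhere, whatever its mean. Each of the two events corresponds to an arc of length $\frac12-O(\eta)$. □

### Step 6. The phase determines the convention

**Lemma 10.** *In a ready cycle, except with conditional probability $o(1)$, the event $\mathcal E_+$ implies $\sigma_k=+1$, and the event $\mathcal E_-$ implies $\sigma_k=-1$.*

**Proof.** Reversing the labels of both $x$ and $y$ preserves the base game, so it suffices to treat $\mathcal E_+$. Let $\varphi,\varphi'$ be the two markers in its definition, and put $\beta=\eta/8$.

*The first move of $V$.* The actual and frozen processes agree until the first date $t_1\ge\tau_k$ at which $V$ mixes. In the frozen process, (12) gives $s_V(\varphi)\le-\eta E/2$ and $s_V(\varphi')\ge\eta E/2$. The score $s_V$ falls by at most $2\rho$ per period. With (12), this gives $s_V\le-\eta E/4$ at all dates from $\tau_k$ to $\varphi$. Since $c_V\le\rho E$ and $|\Delta s_V|\le2$,
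$$\varphi+\beta E\le t_1\le\varphi'-\beta E.$$
By the description of the rotation, one of the following holds at $t_1$:

- (A) $s_X>0$ and $J\ge\beta E$.
- (B) $Y$ is pure with action $+1$, $J<\beta E$, and either $J\le-\beta E$ or $s_X>0$.

*Two monotone quantities.* Let $\ell=CE/\beta$, with $C$ large, and let $I=(t_1,t_1+\Lambda\ell]$. On $I$ all $c_i$ vary by $o(E)$. We may assume $(\rho+\delta)\Lambda\ell\le\sqrt\rho\,E$.

Let $t_2$ be the date by which $4\sqrt\rho\,E$ mismatches have occurred in $I$, or the end of $I$ if there are fewer. After $t_2$ we have $s_V\ge2\sqrt\rho\,E$, so $V$ plays $+1$ for the rest of $I$.

By (1), apart from $O(\delta)$ and changes in the $c_i$,
$$\Delta J=xy(1-v),\qquad\Delta(e_X+e_Y)=xy(1+v).$$
Therefore, up to a total error $O(\sqrt\rho\,E)$, which is negligible relative to $\beta E$:

- $J$ is nondecreasing on $I$ and constant after $t_2$;
- $e_X+e_Y$ is nondecreasing up to $t_2$.

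If (A) holds at some date, then $e_X\ge J\ge\beta E/2$ for the rest of $I$. By (2), $s_X$ stays positive.

Suppose instead that (B) holds at $t_1$. As long as $t\le t_2$ and $J<\beta E$, (10) gives $e_Y>0.3E$. So $Y$ keeps playing $+1$ and $s_X$ increases. If in addition $J(t)\ge-\beta E/2$, then $s_X(t)>0$. This is clear if $s_X(t_1)>0$. Otherwise $J$ has risen by at least $\beta E/2$, so $e_X$ has risen by at least $\beta E/5$. That is impossible if $s_X$ has increased and is still nonpositive. In particular, (A) holds if $J$ reaches $\beta E$.

Thus at $t_2$ we are in one of three cases:

1. $s_X>0$ and $J\ge\beta E/2$.
2. $J\le-\beta E/2$, and $Y$ has been pure with action $+1$ since $t_1$.
3. Both players are pure with action $+1$.

*Coordination.* If $t_2$ is the end of $I$, then $s_X(t_2)>0$ in all three cases. Suppose that $t_2$ comes earlier. In case 3, both players keep playing $+1$.

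In case 2, we have $s_X(t_2)\ge-2E$. Also $s_Y\ge e_Y\ge\beta E/3$ for the rest of $I$, so the mean action of $Y$ is at least $\beta/4$. By Lemma 1(b),
$$s_X(t)\ge-2E+\beta(t-t_2)/5-o(E).$$
After $O(E/\beta)$ periods $X$ is pure with action $+1$ for the rest of $I$, and after $2E$ more so is $Y$. If $I$ ends sooner, $s_X$ is still positive at its end: $Y$ played $+1$ up to $t_2$, so $s_X$ has grown at an average rate of at least $\beta/5$ throughout $I$.

Case 1 is symmetric once we know that $s_Y(t_2)\ge-10E$. If this failed, the preceding $7E$ periods would lie in $I$, with $Y$ playing $-1$ in all of them. Then $s_X$ would have fallen steadily to a positive value, so $X$ would have played $+1$ in at least $5E$ of them. That is more mismatches than can precede $t_2$.

In every case, $I$ contains at most $30\ell$ mismatches and ends with $s_X>0$. Lemma 6 gives $\sigma_k=+1$. □

**Proof of Theorem 1.** Part (i) was proved in Step 3. By Lemmas 9 and 10, in ready cycles
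$$|\pi_k-\tfrac12|\le C\eta+o(1). \tag{14}$$
In view of Lemma 8, it remains to show that cycles are usually good.

Let $\zeta_k=(c_X^2+c_Y^2+c_V^2)(T)/T$. Call cycle $k$ *regular* if $N^6T/2\le T^+\le2N^6T$ and $c_V$ is constant on $[5NT,T^+]$. By Step 1, almost surely all late cycles are regular. The drift of $c^2$ is at most $9$ for $X$ and $Y$, and at most $(2M+3)^2$ for $V$. Optional stopping gives
$$\mathbb E\big[\zeta_{k+1}\mathbf 1\{k\text{ regular}\}\mid\mathcal F_T\big]\le2\zeta_k/N^6+73. \tag{15}$$

Iterate (15) from a cycle $k_0$, and use Markov's inequality. Given the history at the start of cycle $k_0$, the upper limit in $k$ of the probability that cycle $k$ is not good is at most $74\eta^2$ plus the probability of an irregular cycle from $k_0$ on. Letting $k_0\to\infty$, we obtain
$$\limsup_k\mathbb P(k\text{ is not good})\le74\eta^2.$$
The same bound and Lévy's law show that almost surely infinitely many cycles are good. By Lemma 8 and Lévy's law again, infinitely many are ready. Together with (14), this proves (ii) for small $\eta$.

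Finally, by (15), a good cycle is followed by a good cycle with conditional probability at least $1-74\eta^2-o(1)$. So, from the start of a good cycle, each value of $\sigma_k$ occurs together with a good next cycle with probability at least $1/3-o(1)$. A given string of $n$ signs therefore starts at a good cycle with conditional probability at least $3^{-n}-o(1)$. Lévy's law gives (iii). □

## 6 Stochastic Fictitious Play

It is instructive to compare regret matching with logit stochastic fictitious play at a fixed noise level, where players respond to the joint empirical distribution. There the mixed actions are Lipschitz functions of $z$. The process is then almost surely an asymptotic pseudotrajectory of an ordinary differential equation (Benaïm, 1999, Section 4). In every game, the error of the resulting forecast of $z(\lambda t)$ from $z(t)$ tends to zero for each fixed $\lambda$.

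A regret matcher is much closer to an exact best responder. Once her regrets are small, she randomizes only when she is nearly indifferent. Yet in the games of Theorem 1, it is this less noisy rule whose averages cannot be forecast.

The theorem is consistent with convergence to an invariant set of a set-valued dynamic. It shows that, for the class of potential-based no-regret dynamics, such a description cannot be sharpened to a single-valued law of motion, even after discarding a null set of games. Our proof uses the sampling noise of regret matching and a separate three-player clock. We do not know whether every potential-based rule behaves in the same way, or how few players suffice for a robust example.
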